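# Safe Voting from One Count: A Short Proof of the Sybil–Abstention Tradeoff for Two Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A community chooses between a proposal and the status quo, while at most a fraction $\sigma$ of its members are sybils and at most a fraction $\mu$ abstain. Meir, Shahaf, Shapiro and Talmon determined which supermajority rules are *safe* and which are *live*, and showed that some voting rule is both exactly when $3\sigma+2\mu<1$. We give a shorter proof. One count characterizes all safe rules, and the safety bound, its tightness and the impossibility theorem can then be read off. We work with finite populations, rational bounds satisfying $\sigma+\mu<1$, and supermajority thresholds below 100%. We also settle the remaining parameter values, where the original statements have a few degenerate exceptions. When fractions of a vote may be changed, the same argument gives the known bounds for $\alpha$-safety ($\alpha\le\frac12$) and $\beta$-liveness ($\beta\le1$), and extends the impossibility theorem to $\alpha$-safety.

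## 1 Introduction

The ballots of an online election can misrepresent a community in two ways: **sybils** add votes that belong to no genuine member, and **abstention** hides votes that do. A voting rule has to decide without knowing which ballots are fake or what the absent members want.

**The tradeoff.** Meir, Shahaf, Shapiro and Talmon [1] ask two things of such a rule. *Safety* forbids leaving the status quo unless most honest voters want to. *Liveness* requires that the honest participants prevail when they are unanimous. Their main result concerns a single proposal, and Majority with a fraction $\tau$ of virtual votes added to the status quo. This rule is safe and live exactly when

$$\frac{\sigma+\mu}{1-\mu}\le\tau<\frac{1-2\sigma-\mu}{1-\mu},$$

and when the interval is empty, no other rule succeeds. We prove this for rational $\sigma,\mu$ with $\sigma+\mu<1$. Remark 1 extends the proof to every other case in which the statements of [1] hold.

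**Our approach.** We start from the ballots rather than from the population or the rule. Suppose that among $n$ voters there are $k$ sybils, and that $m\ge k$ ballots support the proposal. These ballots guarantee $m-k$ honest supporters and no more. Accepting the proposal is therefore safe exactly when $m-k>(n-k)/2$. This condition does not involve the turnout or the rule. The rest of the proof compares it with the quota of the rule and with the number of honest participants.

### 1.1 Related Work

**Sybil-resilient voting.** The special role of the status quo comes from Shapiro and Talmon [4]. Shahaf, Shapiro and Talmon [3] introduced sybil safety and liveness, and achieved both with supermajorities under full participation when $\sigma<\frac13$. Abstention was added in [1, 2], which contain the only proof of the full result that we know.

That proof has a short liveness argument, which we essentially keep, and three arguments about safety:

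- Sufficiency normalizes the profile twice, builds a modified honest profile, and estimates its margin.
- Tightness builds a profile with two slack parameters and checks two more margins.
- Impossibility builds an indistinguishable population and analyzes it in two cases.

The first two form the proof of [1, Theorem 13], and the third proves [1, Theorem 3]. The relabelling of ballots in our Lemma 1 is taken from the third. Our contribution is to observe that this relabelling is the worst case for *every* list of ballots. It then decides safety in both directions for all rules, so the other constructions and the margin computations can be dropped.

**Deciding under uncertainty.** Requiring an outcome to be correct in every situation consistent with the observations is a familiar idea. It underlies the necessary winners of Konczak and Lang [5] and the canonical similarity lemma of Civit et al. [6].

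**Quorum systems.** The same arithmetic appears in Byzantine quorum systems [7]. In particular, $3b+2c+1$ replicas are used to tolerate $b$ malicious and $c$ crash faults; see [8] and [9, Section 3.2]. Safety there means that two quorums cannot conflict, whereas here it refers to the honest majority and the rule is arbitrary. Our proofs use none of these results.

### 1.2 Structure of the Paper

- Section 2 presents the model and proves the main result. Our Theorems 2 and 3 correspond to Theorems 2 and 3 of [1].
- Section 3 proves the quantitative versions, which the earlier paper [2] presents as its main theorems.
- Section 4 discusses what the proof shows.

**Main notation.** Shares are measured relative to the whole population $V$.

| Symbol | Meaning |
|---|---|
| $r,\ p$ | status quo, proposal |
| $s,\ h^+,\ h^-$ | shares of sybils, active honest voters, passive honest voters |
| $h=1-s,\quad v^+=1-h^-$ | shares of honest voters, active voters |
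| $h_p$ | share of voters who are honest and prefer $p$ |
| $x$ | share of voters who cast a ballot for $p$ |
| $\sigma,\ \mu$ | upper bounds on $s,\ h^-$ |

## 2 The Basic Setting: Two Alternatives

### 2.1 Preliminaries

We use the model of [1]. A *population* is a finite set $V$ of voters, each supporting $r$ or $p$. It is partitioned into sybils $S$, active honest voters $H^+\ne\emptyset$, and passive honest voters $H^-$. We write $H=H^+\cup H^-$.

Ballots are cast by $V^+=H^+\cup S$, and any positions in the ballot list may belong to the sybils. A *voting rule* is a function from ballot lists to $\{r,p\}$. It need not be anonymous or monotone.

**Shapes and tallies.** The *shape* of a population is the pair $(s,h^-)$. A shape, or a population of that shape, is *admissible* if $s\le\sigma$ and $h^-\le\mu$. The pair $(\sigma,\mu)$ is itself a shape exactly when both numbers are rational and $\sigma+\mu<1$.

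The *tally* $x$ is the number of ballots for $p$ divided by $|V|$. Once the shape is fixed, a ballot list determines $|V|$ and hence $x$. Every shape has arbitrarily large populations, so its tallies are dense in $[0,v^+]$.

### 2.2 Safety and Liveness

**Definition 1 (Safety and liveness).** A rule is *safe* if, in every admissible population, it returns $p$ only when $h_p>h/2$. It is *live* if, in every admissible population where all of $H^+$ vote for the same alternative, it returns that alternative.

We say that a rule is safe or live *on a shape* if the requirement holds for all populations of that shape.

**Example 1.** Among five voters there are one sybil and one passive voter, and the ballots are $(p,p,p,r)$. If the sybil cast the last ballot, liveness demands $p$. If it cast the first and the passive voter prefers $r$, the honest voters are tied and safety demands $r$.

The second reading is the only one that matters for safety.

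**Lemma 1 (All safe rules).** *A rule is safe on a given shape if and only if it returns $r$ on every ballot list with tally $x\le s+h/2$.*

*Proof.* Fix a list with tally $x$, and consider the populations of the given shape that cast it. The sybils account for at most $s$ of the tally, so each of these populations has

$$h_p\ge\max\{x-s,\,0\}.\tag{1}$$

Equality holds when the sybils own as many of the $p$-ballots as possible and all passive voters prefer $r$. The rule gives the same answer on all these populations. Hence the answer $p$ is safe exactly when $x-s>h/2$. ∎

### 2.3 Optimal Safety–Liveness Tradeoff

**Definition 2 (Status quo Enforcing Majority [1]).** For $\tau\ge0$, the rule $\tau$-SQ-MJ adds $\tau|V^+|$ virtual votes for $r$ and applies Majority, with ties going to $r$. Equivalently, it returns $p$ exactly when $x$ exceeds the *quota*

$$\theta=\frac{1+\tau}{2}\,v^+.$$

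**Theorem 2 (Tradeoff).** *Let $\sigma,\mu\ge0$ be rational with $\sigma+\mu<1$, and let $0\le\tau<1$.*

- *$\tau$-SQ-MJ is safe if and only if $\tau\ge\dfrac{\sigma+\mu}{1-\mu}$.*
- *$\tau$-SQ-MJ is live if and only if $\tau<\dfrac{1-2\sigma-\mu}{1-\mu}$.*

*In particular, some $\tau$ gives both properties if and only if*

$$\boxed{3\sigma+2\mu<1.}$$

*Proof.* Fix a shape. By Lemma 1, the rule is safe on it if and only if no tally satisfies $\theta<x\le s+h/2$. Tallies are dense in $[0,v^+]$ and $\theta<v^+$, so this means $\theta\ge s+h/2$, that is,

$$(1+\tau)(1-h^-)\ge1+s.\tag{2}$$

Unanimous active honest voters give their choice a share of at least $h^+$, and exactly $h^+$ if all sybils oppose them. A share above $\theta$ is necessary for $p$ to win. Since $\theta\ge v^+/2$, it is sufficient for either alternative. So the rule is live on the shape if and only if $h^+>\theta$, that is,

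$$(1-\tau)(1-h^-)>2s.\tag{3}$$

Both inequalities become harder to satisfy as $s$ or $h^-$ grows. Each therefore holds for all admissible shapes if and only if it holds at $(\sigma,\mu)$. Solving for $\tau$ gives the two bounds, and they are compatible exactly when $\sigma+\mu<1-2\sigma-\mu$. ∎

**Lower bound.** Lemma 1 applies to every rule, so optimality needs no further construction.

**Theorem 3 (Impossibility).** *Let $\sigma,\mu\ge0$ be rational with $\sigma+\mu<1$. If $3\sigma+2\mu\ge1$, then no voting rule is both safe and live.*

*Proof.* Take the shape $(\sigma,\mu)$. When $H^+$ votes $p$ and $S$ votes $r$, the tally is $h^+$ and a live rule returns $p$. If the rule is also safe, Lemma 1 gives $h^+>s+h/2$, that is,

$$3s+2h^-<1.\tag{4}$$

This contradicts $3\sigma+2\mu\ge1$. ∎

The main result is now proved. It is stated in [1] without our hypotheses on the parameters, so we check that they exclude nothing true.

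**Remark 1 (The remaining parameter values).** Let $\sigma,\mu\in[0,1)$ be arbitrary reals.

(a) If $\tau\ge1$, the rule always returns $r$, so it is safe and not live. This agrees with both criteria of Theorem 2, except when $1\le\tau<\frac{\sigma+\mu}{1-\mu}$, where the safety criterion is false. From now on let $\tau<1$.

(b) The proofs treat each shape separately. The positive statements therefore persist by monotonicity, and each negative statement needs just one admissible shape violating (2), (3) or (4). If $\sigma+\mu\ge1$, admissible shapes approach $(1-\mu,\mu)$. All three inequalities are strictly reversed there, and hence at $(\sigma,\mu)$, so both theorems hold. If $\sigma+\mu<1$, admissible shapes approach $(\sigma,\mu)$, which suffices whenever the relevant inequality is strictly reversed there.

(c) This leaves equality in (3) or (4) at a point $(\sigma,\mu)$ that is not rational. There the negative statements are false for finite populations. No shape reaches $(\sigma,\mu)$, so equality in (3) at that point makes (3) true for all admissible shapes, and the rule is live. When $3\sigma+2\mu=1$, this applies to the safe choice $\tau=\frac{\sigma+\mu}{1-\mu}$. For a continuum of voters the exception disappears, since $(\sigma,\mu)$ is then a shape and the proofs apply unchanged.

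## 3 Relaxed Safety and Quantified Liveness

The quantitative notions of [1, 2] ask how many honest votes must change to produce an outcome. They only shift the two thresholds $s+h/2$ and $h^+$.

A *$\gamma$-modification* of a voter set $U$ is a set $U'$ with $|U'|\ge|U|$ in which at most $\gamma|U|$ votes are new or changed. As in the calculations of [1], these amounts may be fractional.

**Definition 3 (Quantified safety and liveness).** A rule is *$\alpha$-safe* if, in every admissible population, it returns $p$ only when some $\alpha$-modification of $H$ has a strict majority for $p$. The rule $\tau$-SQ-MJ is *$\beta$-live* if, in every admissible population, each alternative wins after some $\beta$-modification of $H^+$.

The first two items below are the bounds of [1, Theorem 13 and Appendix A]. The third extends the lower bound of [1] beyond $\alpha=0$.

**Theorem 4.** *Let $\sigma,\mu,\tau$ be as in Theorem 2, let $0\le\alpha\le\frac12$ and $0\le\beta\le1$, and allow fractional modifications.*

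1. *$\tau$-SQ-MJ is $\alpha$-safe if and only if $\alpha\ge\dfrac{1+\sigma-(1+\tau)(1-\mu)}{2(1-\sigma)}$.*
2. *$\tau$-SQ-MJ is $\beta$-live if and only if $\beta>\dfrac{(1+\tau)(1-\mu)}{2(1-\sigma-\mu)}$.*
3. *Some voting rule is both $\alpha$-safe and live if and only if $3\sigma+2\mu<1+2\alpha(1-\sigma)$.*

*Proof.* **Item 1.** The best $\alpha$-modification for $p$ switches a share $\alpha h$ from $r$ to $p$, or all supporters of $r$ if there are fewer. It succeeds exactly when $h_p>c$, where $c=(\frac12-\alpha)h\ge0$. Since (1) is attained, Lemma 1 holds for $\alpha$-safety with $c$ in place of $h/2$.

As before, the rule is then $\alpha$-safe on a shape if and only if $\theta\ge s+c$. The left side depends only on $h^-$ and decreases with it. The right side depends only on $s$ and increases with it. Evaluating at $(\sigma,\mu)$ gives the bound.

**Item 2.** A $\beta$-modification can give either alternative a share of at least $\beta h^+$ without changing the turnout. If everyone starts on $r$, it cannot give $p$ more than that, and it never lowers the quota. So the condition on a shape is $\beta h^+>\theta$, that is,

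$$\beta\Big(1-\frac{s}{1-h^-}\Big)>\frac{1+\tau}{2}.$$

This is again hardest at $(\sigma,\mu)$, where it is the stated bound.

**Item 3.** At the shape $(\sigma,\mu)$, the stated inequality reads $h^+>s+c$. It is necessary by the proof of Theorem 3, with $c$ in place of $h/2$. If it holds, then $h^+>s$, so $h^+>v^+/2$. Choose $\tau\in[0,1)$ with $\theta=\max\{s+c,\ v^+/2\}<h^+$. The resulting rule is $\alpha$-safe by item 1 and live by Theorem 2. ∎

**Remark 2 (The restrictions are needed).**

- For $\alpha>\frac12$, every rule is $\alpha$-safe, even when the bound in item 1 exceeds $\alpha$.
- For $\beta>1$, the formula in item 2 can fail. With $\sigma=\mu=\frac25$ and $\tau=0$ it gives $\beta>\frac32$, but outvoting the sybils requires $\beta>2$.
- If only whole votes may change, item 1 can fail. Take $\sigma=\frac13$, $\mu=\tau=0$ and $\alpha=\frac14$, which meet the bound. One sybil makes $p$ win when two honest voters are tied, and $\alpha|H|=\frac12$ allows no vote to change.

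## 4 Discussion and Outlook

The tradeoff compares two numbers. A tally up to $(1+\sigma)/2$ may lack an honest majority behind it, and a tally of $1-\sigma-\mu$ is all that the honest participants can guarantee. A quota fits between them exactly when $3\sigma+2\mu<1$. The first number does not depend on abstention. The parameter $\mu$ enters the safety bound only because $\tau$ is measured against the turnout rather than the whole population.

We have treated two alternatives and worst-case abstention. The reductions in [1] from other domains to this case, and its results on random participation and delegation, are not reproved here. It would be interesting to know whether all safe rules have a similarly simple description for base rules such as Plurality.
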